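# Discrimination determines calibration: model-based ROC analysis for time-to-event and categorical outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

**Background:** For a binary outcome, agreement between the ROC curve and the model-based ROC (mROC) curve establishes calibration only if mean calibration is verified separately. Extensions to time-to-event and categorical outcomes were left open when the mROC curve was introduced. So was the suggestion that agreement alone leaves only the intercept in doubt.

**Methods:** For event times we study the cumulative and incident time-dependent ROC curves. For categorical outcomes we study the set of confusion matrices obtained by varying class-specific thresholds. No form is assumed for the true risks.

**Results:** In both settings mean calibration becomes redundant. A Cox model with a continuously distributed linear predictor is calibrated on an interval of follow-up if and only if both time-dependent curves agree there with their model-based versions. For three or more categories and a smooth, positive case-mix density, agreement implies that only the intercepts can be wrong. We characterize the case-mixes for which they can be wrong, and none has light tails. For two categories the intercept suggestion is false. Under the stated regularity conditions, the gap between the curves bounds the cumulative calibration error linearly in both settings.

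**Conclusion:** The blindness of ROC analysis to absolute risk does not persist beyond a single binary outcome. In the settings studied, the ROC plots determine calibration in full.

## Background

Discrimination and calibration are treated as separate properties of a risk prediction model. One reason is that an ROC curve is unchanged by increasing transformations of the score and by shifts in prevalence (1). It is therefore used as a diagnostic that ignores calibration (2).

Sadatsafavi, Saha-Chaudhuri and Petkau (3) found a link between the two. Building on case-mix-corrected benchmarks (4,5), they defined the mROC curve as the ROC curve obtained when outcomes are generated from the model's own predictions. They proved that a model for a binary outcome is moderately calibrated (6) if and only if its ROC and mROC curves agree and its mean predicted risk is correct. They proposed extending the method to categorical and time-to-event data. On the basis of simulations, they also suggested that agreement of the curves might by itself mean that only the intercept needs updating.

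One would expect each extension to need its own mean calibration condition: the marginal survival curve, or the vector of prevalences. We show that this condition can be dropped. Each of these outcomes provides several ROC comparisons, and the comparisons fit together only at the correct absolute risks. We also settle the intercept question, negatively for two categories and positively for three or more.

## Notation and context

A fixed model is evaluated in an external population. The case-mix is the distribution of its linear predictor there. An outcome drawn from the model's predicted distribution is written $T^*$ or $Y^*$, and a bar marks any quantity computed with that outcome in place of the real one. A model is *calibrated* if the conditional distribution of the outcome, given the linear predictor, is the predicted one. The letter $c$ denotes constants that may change from line to line. Proofs are in the Supplementary Material.

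## The time-dependent ROC and mROC curves

Let the linear predictor $X$ have a continuous distribution function $G$ whose support is an interval with endpoints $-\infty\le x_0<x_1\le\infty$. Let $T$ be the event time and $m(t)=P(T\le t)$. We work on an open interval $J$ of follow-up on which $m$ is absolutely continuous and $0<m<1$. Nothing else is assumed about the true relation between $X$ and $T$.

Following Heagerty and colleagues (7,8), define

$$FP_t(x)=P(X>x\mid T>t),$$
$$TP^C_t(x)=P(X>x\mid T\le t),\qquad TP^I_t(x)=P(X>x\mid T=t).$$

The cumulative curve $ROC^C_t$ plots $TP_t^C$ against $FP_t$. The incident curve $ROC^I_t$ plots $TP_t^I$ against $FP_t$.

The model predicts the risk

$$\pi^*(t\mid x)=\Psi(\theta(t)+x).$$

Here $\theta$ is continuously differentiable with $\theta'>0$, and $\Psi$ is a distribution function with a positive, bounded, continuously differentiable density $\psi$. The Cox model has $\Psi(z)=1-\exp(-e^z)$, with cumulative baseline hazard $e^{\theta(t)}$.

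Replacing $T$ by $T^*$ gives the model-based curves $mROC^C_t$ and $mROC^I_t$. The cumulative curves *agree on $J$* if $TP^C_t(x)=mROC^C_t(FP_t(x))$ for all $x$ and all $t\in J$. Agreement of the incident curves is defined likewise, for almost every $t\in J$ under the distribution of $T$.

## The connection between time-dependent ROC curves and absolute risk

Write $h=m'/(1-m)$ for the marginal hazard and $r=m'/m$ for the marginal reversed hazard. Whenever $ROC^C_t(f)$ is continuously differentiable in $(t,f)$, the two families satisfy

$$\frac{\partial ROC^C_t}{\partial t}=r(t)\,\big(ROC^I_t-ROC^C_t\big)+h(t)\,\big(ROC^I_t-f\big)\,\frac{\partial ROC^C_t}{\partial f}.\tag{1}$$

Everything in (1) except $r(t)$ and $h(t)$ can be read from the plots. If the two functions of $f$ on the right are linearly independent, the plots determine $r$ and $h$, and hence the absolute risk $m=h/(h+r)$. We prove this independence for the standard models.

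Call the link $\Psi$ *admissible* if its hazard $\lambda=\psi/(1-\Psi)$ is strictly increasing and its reversed hazard $\rho=\psi/\Psi$ is a convex, strictly decreasing function of $\lambda$. The Cox, proportional odds and probit links are admissible.

**Theorem 1.** *Suppose that (i) the model is a Cox model, or (ii) the link is admissible and $X$ is bounded. Then the following are equivalent:*

- *The cumulative curves and the incident curves both agree with their model-based versions on $J$.*
- *$P(T\le t\mid X)=\pi^*(t\mid X)$ almost surely, for every $t\in J$.*

The interval $J$ can be arbitrarily short. For a Cox model, no condition on moments, tails or smoothness of the case-mix is added. Neither family of curves suffices alone (***Supplementary Material – Section 3***).

The proof also applies to a comparison between two populations. Suppose such a model is correct in the development population, and a validation population has the same two families of curves on $J$. Then the two populations have the same marginal survival on $J$, whatever their case-mixes. A change in average risk therefore always alters the ROC plots.

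Approximate agreement gives approximate calibration, with no loss of rate.

**Theorem 2.** *In case (ii), let $X$ have a density bounded away from zero on $[x_0,x_1]$. Let $J$ be bounded, with the conditions on $\theta$ holding on its closure, and let $\delta\le m\le1-\delta$ on $J$ for some $\delta>0$. If both families are within vertical distance $\varepsilon$ of their model-based versions on $J$, then*

$$\sup_{t\in J,\;x}\Big|E\big[\{I(T\le t)-\pi^*(t\mid X)\}\,I(X>x)\big]\Big|\le c\,\varepsilon,$$

*where $c$ depends only on the model, $G$, $J$ and $\delta$.*

## The ROC and mROC manifolds for categorical outcomes

Let $Y\in\{1,\dots,K\}$. The linear predictor $Z$ takes values in $V=\{z\in\mathbb R^K:\sum_jz_j=0\}$, and the predicted risks are $\pi^*_k(z)=e^{z_k}/\sum_je^{z_j}$. The true risks $p_k(z)=P(Y=k\mid Z=z)$ are arbitrary measurable functions. We write $m_k=P(Y=k)$, assumed positive, and $\bar m_k=E\pi_k^*(Z)$.

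A threshold vector $s\in V$ assigns an individual to category $d_s(Z)=\arg\max_j(Z_j-s_j)$. Its confusion matrix is

$$C_{kj}(s)=P(d_s(Z)=j\mid Y=k).$$

The ROC manifold (9,10) and its model-based version are the sets

$$ROC=\{C(s):s\in V\},\qquad mROC=\{\bar C(s):s\in V\}.$$

As on an ordinary ROC plot, the thresholds are not recorded. For $K=2$ these sets are the usual curves.

We assume that $Z$ has a *regular* density $g$: it is positive and smooth on $V$, and its partial derivatives of every order are integrable. Any distribution convolved with a nondegenerate normal is regular. The case-mix is *light-tailed* if $Ee^{\kappa|Z|}<\infty$ for every $\kappa$.

## The connection between the mROC manifold, the intercepts and calibration

**Theorem 3.**

*(a) Let $K\ge3$. If $ROC=mROC$, then $p(z)=\pi^*(z+z^\circ)$ almost everywhere, for some $z^\circ\in V$. That is, only the intercepts can be wrong.*

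*(b) Let $K\ge3$. True risks $p\ne\pi^*$ with $ROC=mROC$ exist if and only if*

$$g(z+b)=g(z)\sum_kw_k\pi^*_k(z)\quad\text{for all }z\tag{2}$$

*for some $b\in V\setminus\{0\}$ and positive $w_1,\dots,w_K$. Such densities exist, but none is light-tailed. For a light-tailed case-mix, $ROC=mROC$ is therefore equivalent to calibration.*

*(c) Let $K=2$, with a light-tailed case-mix. For every prevalence other than the predicted one, there are true risks with that prevalence and $ROC=mROC$. They cannot be obtained from the model by changing its intercept and slope.*

Part (c) includes the normal predictor simulated in (3), so the near-agreement seen there under an intercept shift is not exact.

For a quantitative version, let $\Delta$ be the Hausdorff distance between $ROC$ and $mROC$ in the maximum-entry norm. Define the cumulative calibration error

$$D=\sup_{s,k,j}\Big|E\big[\{I(Y=k)-\pi^*_k(Z)\}\,I(d_s(Z)=j)\big]\Big|.$$

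It vanishes exactly when the model is calibrated, because the sets $\{d_s=1\}$ determine finite signed measures on $V$.

**Theorem 4.** *Let $K\ge3$, let the case-mix be light-tailed, and let $\delta>0$. There is a constant $c$, depending only on $g$ and $\delta$, such that*

$$c^{-1}D\le\Delta\le c\,D$$

*for all true risks with $\min_km_k\ge\delta$.*

## ROC equality as the basis of a test for calibration

The test in (3) combines a mean calibration statistic with an ROC equality statistic. For three or more categories the second is enough.

Given $n$ independent observations, estimate row $k$ of $C(s)$ using weights $I(Y_i=k)$, and row $k$ of $\bar C(s)$ using weights $\pi^*_k(Z_i)$. Break ties by the smallest index. Let $\Delta_n$ be the Hausdorff distance between the two resulting finite sets, with $\Delta_n=1$ if a category is absent.

As in (3), redraw the outcomes from the predicted risks $N$ times, obtaining $\Delta_n^{(1)},\dots,\Delta_n^{(N)}$. The p-value is

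$$\frac{1+\#\{i:\Delta_n^{(i)}\ge\Delta_n\}}{N+1}.$$

**Corollary.** *This p-value is valid at every sample size. Fix a level $\alpha$ and $N\ge1/\alpha-1$. Under the conditions of Theorem 4, the power tends to one along every sequence of true risks with $\sqrt n\,D\to\infty$.*

By Theorem 3(c), the same test is not consistent against all alternatives when $K=2$.

## Discussion

The closest earlier result is the binary theorem of (3). Tasche (11) uses a postulated binary ROC curve to recalibrate a model, with the prevalence given. He and Frey (12) show that the ROC surface of a three-class ideal observer determines its likelihood-ratio distributions. That compares one correctly specified score with another, whereas the true risks here are unrestricted. Berta, Bach and Jordan (13) construct multiclass recalibration maps designed to preserve an ROC surface. We know of no earlier derivation of equation (1), or of absolute risk from time-dependent ROC curves.

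The categorical proof borrows from discrete choice theory. The symmetry of choice probability derivatives is classical (14) and has been used for identification (15). So has the inversion of choice probabilities (16). The contrast between two and three categories recalls Yellott's theorem on pair and triple comparisons (17). The step needed here is to show that the structure of a calibrated model rules out the degenerate cases, for every $K\ge3$.

The results have limits.

- They do not suggest abandoning mean calibration, which is easy to check. Tests based on cumulative residuals (18) use the thresholds directly and are simpler. Our point is that plots without thresholds or prevalences lose no information about calibration.
- The constants are not explicit and may be large, for example when events are rare. We report no simulations.
- Theorems 1 and 2 concern population curves of a single linear predictor. We do not treat their estimation under censoring.
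- Theorems 3 and 4 use the full confusion matrix and a full-dimensional case-mix. They do not cover ordinal models with one linear predictor.

## References

1. Gneiting T, Vogel P. Receiver operating characteristic (ROC) curves. arXiv:1809.04808.
2. Dimitriadis T, Gneiting T, Jordan AI, Vogel P. Evaluating probabilistic classifiers: the triptych. arXiv:2301.10803.
3. Sadatsafavi M, Saha-Chaudhuri P, Petkau J. Model-based ROC (mROC) curve: examining the effect of case-mix and model calibration on the ROC plot. arXiv:2003.00316.
4. Vergouwe Y, Moons KGM, Steyerberg EW. External validity of risk models: use of benchmark values to disentangle a case-mix effect from incorrect coefficients. Am J Epidemiol. 2010;172:971–80.
5. van Klaveren D, Gönen M, Steyerberg EW, Vergouwe Y. A new concordance measure for risk prediction models in external validation settings. Stat Med. 2016;35:4136–52.
6. Van Calster B, et al. A calibration hierarchy for risk models was defined: from utopia to empirical data. J Clin Epidemiol. 2016;74:167–76.
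7. Heagerty PJ, Lumley T, Pepe MS. Time-dependent ROC curves for censored survival data and a diagnostic marker. Biometrics. 2000;56:337–44.
8. Heagerty PJ, Zheng Y. Survival model predictive accuracy and ROC curves. Biometrics. 2005;61:92–105.
9. Scurfield BK. Multiple-event forced-choice tasks in the theory of signal detectability. J Math Psychol. 1996;40:253–69.
10. Landgrebe TCW, Duin RPW. Efficient multiclass ROC approximation by decomposition via confusion matrix perturbation analysis. IEEE Trans Pattern Anal Mach Intell. 2008;30:810–22.
11. Tasche D. Recalibrating binary probabilistic classifiers. arXiv:2505.19068.
12. He X, Frey EC. Binary ROC curve and three-class 2-D ROC surface. Proc SPIE. 2010;7627:762710.
13. Berta E, Bach F, Jordan M. Classifier calibration with ROC-regularized isotonic regression. arXiv:2311.12436.
14. McFadden D. Econometric models of probabilistic choice. In: Structural Analysis of Discrete Data with Econometric Applications. MIT Press; 1981.
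15. Allen R, Rehbeck J. Identification with additively separable heterogeneity. Econometrica. 2019;87:1021–54.
16. Hotz VJ, Miller RA. Conditional choice probabilities and the estimation of dynamic models. Rev Econ Stud. 1993;60:497–529.
17. Yellott JI. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. J Math Psychol. 1977;15:109–44.
18. Sadatsafavi M, Petkau J. Non-parametric inference on calibration of predicted risks. Stat Med. 2024;43:3524–38.
19. Sampford MR. Some inequalities on Mill's ratio and related functions. Ann Math Stat. 1953;24:130–2.
20. van der Vaart AW, Wellner JA. Weak Convergence and Empirical Processes. Springer; 1996.

# Supplementary Material

## Section 1: Proof of equation (1) and a sufficient condition for calibration

Write $R(t,f)=mROC^C_t(f)$ and $R^I(t,f)=mROC^I_t(f)$, and put

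$$A=R^I-R,\qquad B=(R^I-f)\,\partial_fR.$$

At threshold $x=G^{-1}(u)$, the model-based false positive probability is

$$\frac1{1-\bar m(t)}\int_u^1\big\{1-\Psi(\theta(t)+G^{-1}(u'))\big\}\,du'.$$

This is continuously differentiable on $J\times(0,1)$, with a negative derivative in $u$. The model-based cumulative true positive probability is also continuously differentiable. By the implicit function theorem, $R$ is continuously differentiable and $R^I$ is continuous on $J\times(0,1)$. At the threshold $x$ corresponding to $f$,

$$\partial_fR=\frac{\pi^*(t\mid x)}{1-\pi^*(t\mid x)}\cdot\frac{1-\bar m(t)}{\bar m(t)}.\tag{S1}$$

Fix $x\in(x_0,x_1)$ and abbreviate $f=FP_t(x)$, $y=TP^C_t(x)$ and $y^I=TP^I_t(x)$. Then

$$my+(1-m)f=1-G(x),\tag{S2}$$

and $(my)'=m'y^I$ for almost every $t$. Hence $y$ and $f$ are locally absolutely continuous in $t$, with

$$y'=r\,(y^I-y),\qquad f'=-h\,(y^I-f).\tag{S3}$$

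Where $m'=0$, the value of $y^I$ is immaterial. Substituting (S3) into the derivative of $y=ROC^C_t(f)$ gives equation (1). In particular, the model's own curves satisfy

$$\partial_tR=\bar rA+\bar hB,\qquad \bar r,\bar h>0.\tag{S4}$$

**Lemma 1:** Suppose that $A(t,\cdot)$ and $B(t,\cdot)$ are linearly independent for Lebesgue-almost every $t\in J$. If both families of curves agree on $J$, the model is calibrated on $J$.

**Proof:** Agreement means $y=R(t,f)$ and $y^I=R^I(t,f)$. By (S2), $0<f<1$. The chain rule and (S3) give $\partial_tR=rA+hB$ at the point $(t,FP_t(x))$, for almost every $t$.

Let $x$ range over a countable dense set. Since $FP_t$ is continuous, the corresponding values of $f$ are dense in $(0,1)$. So, for almost every $t$, this equation holds for all $f\in(0,1)$. Subtracting (S4),

$$(r-\bar r)A+(h-\bar h)B=0.$$

Independence gives $r=\bar r$ and $h=\bar h$. Thus $m=h/(h+r)=\bar m$ almost everywhere, and everywhere by continuity. Up to this point we have not used that the real and model-based populations share a case-mix.

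Now (S2) reads $\bar mR(t,f)+(1-\bar m)f=1-G(x)$. The left side is strictly increasing in $f$, and the model-based false positive probability solves the same equation. Hence $P(X>x,T>t)=P(X>x,T^*>t)$ for all $x$, which is calibration. ∎

## Section 2: Proof of Theorem 1

Calibration on $J$ clearly implies agreement. By Lemma 1, the converse follows from the next result.

**Lemma 2:** In case (ii), $A(t,\cdot)$ and $B(t,\cdot)$ are linearly independent for every $t$. In case (i), they are independent for all but countably many $t$.

**Proof:** We first check the three links.

- For the Cox link, $\rho=\lambda/(e^\lambda-1)$, which is convex and strictly decreasing.
- For the logistic link, $\rho=1-\lambda$.
- For the probit link, $\lambda$ is convex with $\lambda'>0$ (19), and $\rho(z)=\lambda(-z)$. So $d\rho/d\lambda=-\lambda'(-z)/\lambda'(z)$ is negative and increasing.

Fix $t$, and regard $\Psi,\psi,\lambda,\rho$ as functions of $x$, evaluated at $\theta(t)+x$. Put $\nu=\int\psi\,dG$ and

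$$\bar\lambda=\frac{\nu}{1-\bar m}=E(\lambda\mid T^*>t),\qquad \bar\rho=\frac\nu{\bar m}=E(\rho\mid T^*\le t).$$

At threshold $x$ we have $R-R^I=N_1/\nu$ and $R^I-f=N_2/\nu$, where

$$N_1(x)=\int_x^{x_1}(\bar\rho-\rho)\,\Psi\,dG,\qquad N_2(x)=\int_x^{x_1}(\lambda-\bar\lambda)(1-\Psi)\,dG.$$

Each integrand has total integral zero and changes sign once, from negative to positive. So $N_1,N_2>0$ on $(x_0,x_1)$. By (S1), $A$ and $B$ are dependent exactly when

$$Q(x)=\frac{(1-\Psi)\,N_1}{\Psi\,N_2}$$

is constant in $x$.

*Case (ii).* Let $(\lambda_0,\rho_0)$ and $(\lambda_1,\rho_1)$ be the values at $x_0$ and $x_1$. Since both total integrals vanish,

$$Q(x_0+)=\frac{\rho_0-\bar\rho}{\bar\lambda-\lambda_0},\qquad Q(x_1-)=\frac{\bar\rho-\rho_1}{\lambda_1-\bar\lambda}.$$

These limits are equal only if $\bar\rho=\ell(\bar\lambda)$, where $\ell$ is the affine function through the two endpoint pairs. Convexity gives $\rho\le\ell(\lambda)$ on $[x_0,x_1]$. Also, $\rho$ is strictly decreasing in $x$ while $\Psi$ is strictly increasing. Therefore

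$$\bar\rho=E(\rho\mid T^*\le t)<E(\rho\mid T^*>t)\le\ell(\bar\lambda),$$

and $Q$ is not constant.

*Case (i).* Put $\Lambda=e^{\theta(t)}$ and $\xi=e^x$. For the rest of this proof, $G$ denotes the distribution function of $e^X$, whose support has lower endpoint $\xi_0\ge0$.

For fixed $\xi$, $Q$ is a real-analytic function of $\Lambda\in(0,\infty)$, since it is built from Laplace transforms. Suppose the difference between its values at some two thresholds is not identically zero in $\Lambda$. Then that difference has countably many zeros, and we are done.

Otherwise $Q$ is constant in $\xi$ for every $\Lambda>0$. This means that

$$(1-e^{-\Lambda\xi})\int_\xi^\infty(w-\mu_\Lambda)\,\Lambda e^{-\Lambda(w-\xi)}\,dG(w)=k(\Lambda)\,\big\{\overline{TP}{}^C(\xi)-\overline{TP}{}^I(\xi)\big\}\tag{S5}$$

for some $k(\Lambda)$, where $\mu_\Lambda=\int we^{-\Lambda w}dG\big/\int e^{-\Lambda w}dG$.

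Let $\Lambda\to\infty$, so that $\mu_\Lambda\to\xi_0$. Take a compact interval $[\xi',\xi'']$ inside the interior of the support. Uniformly on it, $1-e^{-\Lambda\xi}\to1$, $\overline{TP}{}^C\to1-G$ and $\overline{TP}{}^I\to0$. Moreover,

$$\int_{\xi'}^{\xi''}\Lambda e^{-\Lambda(w-\xi)}I(\xi<w)\,d\xi\;\longrightarrow\; I(\xi'<w\le\xi''),$$

and for $\Lambda\ge1$ the left side is at most $e^{-(w-\xi'')_+}$.

Integrate (S5) over $[\xi',\xi'']$ and apply dominated convergence. We find that $k(\Lambda)$ has a limit $k\in(0,\infty)$, and that

$$\int_{\xi'}^{\xi''}(w-\xi_0)\,dG(w)=k\int_{\xi'}^{\xi''}\{1-G(w)\}\,dw$$

for every such interval. Thus $G$ has density $k\{1-G(w)\}/(w-\xi_0)$ in the interior of its support. This function is not integrable at $\xi_0$, a contradiction. ∎

## Section 3: Proof of Theorem 2, and the need for both families

**Proof of Theorem 2:** Here $G^{-1}$ is Lipschitz and $\Psi$ stays away from 0 and 1. The formulas of Section 1 therefore show that $\partial_fR$ is bounded, and that $A$ and $B$ are Lipschitz on $\bar J\times[0,1]$, where $\bar J$ is the closure of $J$.

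For each $x$, put $e=y-R(t,f)$ and $e^I=y^I-R^I(t,f)$. Both are at most $\varepsilon$ in absolute value. By (S3) and (S4),

$$e'=(r-\bar r)A+(h-\bar h)B+\zeta,\tag{S6}$$

where $\zeta=r(e^I-e)+h\,e^I\,\partial_fR$. Thus $|\zeta|\le c\varepsilon(r+h)$.

Let $\phi(t,x)$ be the column vector $(A,B)$ evaluated at $(t,FP_t(x))$, and let $\Gamma(t)=\int\phi\phi^\top dG$. The measure $G$ dominates $\delta$ times the law of $X$ given $T>t$. Under that law $FP_t(X)$ is uniform. Hence, as matrices,

$$\Gamma(t)\ge\delta\int_0^1(A,B)^\top(A,B)\,df.$$

By Lemma 2 and compactness of $\bar J$, the right side is uniformly positive definite.

The weight $\omega=\Gamma^{-1}\phi$ is therefore bounded. Since $|f'|\le h$, it also satisfies $|\partial_t\omega|\le c(1+h)$. Multiplying (S6) by $\omega$ and integrating over $x$ gives

$$(r-\bar r,\;h-\bar h)^\top=\int\omega\,(e'-\zeta)\,dG.$$

Integrate this over any subinterval of $J$, treating the term in $e'$ by parts. As $\int_J(r+h)\,dt\le2\log(1/\delta)$, the result is at most $c\varepsilon$ in norm.

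Now put $\beta_1=m/\bar m$ and $\beta_0=(1-m)/(1-\bar m)$. We have $r-\bar r=(\log\beta_1)'$ and $h-\bar h=-(\log\beta_0)'$. So the bounded functions $\beta_0$ and $\beta_1$ each vary by at most $c\varepsilon$ on $J$.

They also satisfy $\beta_0+(\beta_1-\beta_0)\bar m=1$, and $\bar m$ differs at the two ends of $J$. Comparing the two ends gives $|\beta_1-\beta_0|\le c\varepsilon$ throughout $J$. Hence

$$|m-\bar m|=\bar m(1-\bar m)\,|\beta_1-\beta_0|\le c\varepsilon.$$

By (S2), $\bar mR(t,f)+(1-\bar m)f$ is now within $c\varepsilon$ of $1-G(x)$. This expression has slope at least $1-\bar m$ in $f$, so $f$ is within $c\varepsilon$ of its model-based value. The same then holds for $P(X>x,T>t)=(1-m)f$. ∎

**The incident curves alone do not suffice.** Take a Cox model in which $e^X$ is gamma with shape $\kappa$ and rate 1. Among survivors at cumulative baseline hazard $\Lambda$, it is gamma with shape $\kappa$ and rate $1+\Lambda$. Among incident cases it has shape $\kappa+1$ and the same rate. The incident curve does not depend on $\Lambda$, so every error in the baseline hazard is invisible to it.

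**The cumulative curves alone do not suffice.** Take a Cox model with smooth $\theta$ and with $X$ uniform on $[0,1]$. Let $m=\bar m+\eta$, where $\eta\ne0$ is smooth and compactly supported in $J$. Define $\beta_0,\beta_1$ as above and put $W=\beta_1\pi^*+\beta_0(1-\pi^*)$.

At time $t$, assign the true risk $\beta_1\pi^*(t\mid x)/W(t,x)$ to the predictor value $\int_0^xW(t,x')\,dx'$. This gives prevalence $m(t)$ and the model's cumulative curve. If $\eta$ and $\eta'$ are small enough, the true risks increase with $t$, because those of the model do so strictly on a compact set. They therefore define a population in which the model is miscalibrated.

## Section 4: A rigidity lemma for the model-based confusion matrices

For a regular density on $V$, the probability of $\{d_s=j\}$ is the integral of that density over a fixed cone translated by $s$. It is smooth in $s$. For $i\ne j$, its derivative with respect to $s_i$ is

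$$F_{ij}(s)=F_{ji}(s)>0,$$

where $F_{ij}$ is $2^{-1/2}$ times the integral of the density over the face separating $\{d_s=i\}$ from $\{d_s=j\}$.

The Jacobian of the vector of these probabilities is thus $-L(s)$, where

$$(Lx)_i=\sum_{j\ne i}F_{ij}(x_i-x_j).$$

The operator $L$ is symmetric and positive definite on $V$.

Write $F^k_{ij}$ and $L_k$ for these quantities under the regular density $\pi_k^*g/\bar m_k$. Then row $k$ of $\bar C$, denoted $\bar C_k$, has Jacobian $-L_k$. We write $\nabla v$ for the Jacobian of a map $v$.

**Lemma 3:** Let $K\ge3$, and let $v:V\to V$ be smooth. If $L_k(s)\nabla v(s)$ is symmetric for all $k$ and $s$, then $v(s)=as+b$ for some $a\in\mathbb R$ and $b\in V$.

**Proof:**

*Step 1. At no $s$ is there a nonzero $x\in V$ for which $L_1x,\dots,L_Kx$ are all parallel.*

The ratio of the densities for categories $i$ and $j$ is a constant times $e^{z_i-z_j}$. The difference $z_i-z_j$ equals $s_i-s_j$ on face $ij$. For any third category $l$, it is larger almost everywhere on face $il$ and smaller almost everywhere on face $jl$. Hence

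$$\frac{F^i_{il}}{F^j_{il}}>\frac{F^i_{ij}}{F^j_{ij}}>\frac{F^i_{jl}}{F^j_{jl}}.\tag{S7}$$

Suppose such an $x$ exists. Choose $i$ with $x_i$ maximal and $j$ with $x_j$ minimal. Parallelism gives

$$\frac{(L_ix)_i}{(L_jx)_i}=\frac{(L_ix)_j}{(L_jx)_j}.$$

The left side is an average of the ratios $F^i_{il}/F^j_{il}$, $l\ne i$, with weights $F^j_{il}(x_i-x_l)\ge0$. It is therefore at least the middle term of (S7). The right side is an average of the ratios $F^i_{jl}/F^j_{jl}$, $l\ne j$, with weights $F^j_{jl}(x_l-x_j)\ge0$. It is at most that term.

A third category $l$ has $x_l<x_i$ or $x_l>x_j$, so one of these two inequalities is strict. This is a contradiction.

*Step 2. At some $s$ there is no splitting.*

A *splitting* is a decomposition $V=E_1\oplus E_2$ into nonzero subspaces that are orthogonal for every form $q_k(x)=x\cdot L_kx$. By Step 1, both parts have dimension at least two. This settles $K=3$, and we continue by induction on $K$.

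Let $V'$ be the analogue of $V$ for the first $K-1$ categories. Given $Y^*=k<K$, the centred vector $(Z_1,\dots,Z_{K-1})$ has a density of the same form as before, with $K-1$ categories. Its case-mix density is the normalized marginal of $(1-\pi^*_K)g$, which is regular. Choose $s'\in V'$ at which the forms $q'_1,\dots,q'_{K-1}$ of this smaller model have no splitting.

Identify $V$ with $\mathbb R^K$ modulo constant vectors, take $s=(s',s_K)$, and let $s_K\to\infty$. For $i,j,k<K$, $F^k_{ij}$ converges monotonically to its counterpart in the smaller model. The quantity

$$\sigma=\sum_{k<K}\sum_{i<K}F^k_{iK}$$

is the derivative in $s_K$ of a bounded function. It therefore tends to zero along some sequence.

Represent vectors as $(x',y/\sqrt\sigma)$, with $(x',y)\in V'\times\mathbb R$. For $k<K$,

$$q_k=\sum_{i<j<K}F^k_{ij}(x'_i-x'_j)^2+\sum_{i<K}F^k_{iK}\big(x'_i-y/\sqrt\sigma\big)^2.$$

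Along a subsequence this converges to $q'_k(x')+c_ky^2$, with $c_k\ge0$ and $\sum_{k<K}c_k=1$. The sum of the limit forms is positive definite. Use it as an inner product, and represent the limit forms by self-adjoint operators. The hyperplane $V'$ is invariant under these operators. By the choice of $s'$, it contains no smaller nonzero invariant subspace.

Suppose there were a splitting at each point of the sequence. Along a further subsequence its parts converge, in the new coordinates, to subspaces $E_1,E_2$. These are orthogonal for all the limit forms, so they are complementary and invariant. Each has dimension at least two, so each meets $V'$ nontrivially and hence contains $V'$. This is a contradiction.

*Step 3. The second derivatives of $v$ are controlled by its first derivatives.*

The argument is modelled on the classical proof that infinitesimal Euclidean isometries are affine. Differentiating the symmetry of $L_k\nabla v$ shows that

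$$L_kx\cdot\nabla^2v(y,z)-L_ky\cdot\nabla^2v(x,z)\tag{S8}$$

is a linear function of $\nabla v$, with smooth coefficients, for all $k$ and all $x,y,z\in V$. We claim that the quantities (S8) determine $\nabla^2v$.

Let $S:V\times V\to V$ be a symmetric bilinear map that makes all of them vanish when put in place of $\nabla^2v$. Define $\tau(x,y,z)=L_1x\cdot S(y,z)$ and $M_k=L_1^{-1}L_k$. The operators $M_k$ are self-adjoint for $q_1$.

The case $k=1$ shows that $\tau$ is symmetric in all three arguments. The other cases show that $M_k$ can be moved from any argument of $\tau$ to any other. For any two of these operators, $M$ and $M'$,

$$\tau(MM'x,y,z)=\tau(x,My,M'z)=\tau(M'Mx,y,z).$$

So the subspace $\mathcal N=\{x:\tau(x,\cdot,\cdot)=0\}$ is invariant and contains the range of every commutator. Its $q_1$-orthogonal complement is also invariant, and the $M_k$ commute on it. If that complement were nonzero, the $M_k$ would have a common eigenvector, contrary to Step 1. Hence $S=0$, which proves the claim.

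By compactness, $|\nabla^2v|\le c|\nabla v|$ on each bounded set. This holds for every map satisfying the hypothesis of the lemma.

*Step 4. Conclusion.*

At the point given by Step 2, $\nabla v$ is self-adjoint for every $q_k$. It is thus diagonalizable, and its distinct eigenspaces are orthogonal for every $q_k$. As there is no splitting, $\nabla v$ is a scalar multiple $a$ of the identity at that point.

The map $v(s)-as$ also satisfies the hypothesis, and its Jacobian vanishes there. Step 3 and Gronwall's inequality along line segments show that its Jacobian vanishes everywhere. ∎

## Section 5: Proof of Theorem 3

**Matching the thresholds.** Let $U(s)=(P(d_s(Z)=j))_j$. This depends only on the case-mix, and

$$U=\sum_km_kC_k=\sum_k\bar m_k\bar C_k.$$

The convex function $H(s)=E[\max_j(Z_j-s_j)-\max_jZ_j]$ has gradient $-U$ on $\mathbb R^K$. For $u$ in the open probability simplex, $H(s)+u\cdot s$ is strictly convex on $V$. It is also coercive there, since its slope at infinity in direction $s$ is $u\cdot s-\min_js_j>0$. So $U$ is a diffeomorphism from $V$ onto the open simplex. Define

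$$v_m(s)=U^{-1}\Big(\sum_km_k\bar C_k(s)\Big),\qquad e_k(s)=C_k(v_m(s))-\bar C_k(s).\tag{S9}$$

The map $v_m(s)$ is smooth in $(m,s)$, and $v_{\bar m}$ is the identity. Its Jacobian in $s$ is a product of two positive definite operators, so it has positive eigenvalues.

Let $H_k$ be defined like $H$, but conditionally on $Y=k$. Ties have probability zero, so $H_k$ is continuously differentiable with gradient $-C_k$. Direct differentiation on $V$ gives

$$L_kv_m+(\nabla v_m)^\top e_k=-\nabla\big\{H_k(v_m)+v_m\cdot\bar C_k\big\}.\tag{S10}$$

For a vector field $u$, write $\operatorname{curl}u=\nabla u-(\nabla u)^\top$. Since $L_k$ is a Hessian, every smooth $v$ satisfies

$$\operatorname{curl}(L_kv)=L_k\nabla v-(L_k\nabla v)^\top.\tag{S11}$$

**Lemma 4:** Let $K\ge2$, let all $m_k$ be positive, and suppose that $v_m(s)=as+b$. Then $a=1$, and equation (2) holds with $w_k=m_k/\bar m_k$. If $b=0$, then $m=\bar m$. If the case-mix is light-tailed, then $b=0$.

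**Proof:** We have $a>0$. Put $W=\sum_kw_k\pi^*_k$. The first coordinate of $U(s)$ is the joint distribution function of $(Z_j-Z_1)_{j\ge2}$, evaluated at $(s_j-s_1)_{j\ge2}$. So (S9) implies

$$P(Z\in a\Omega+b)=\int_\Omega Wg\quad\text{for all Borel sets }\Omega.\tag{S12}$$

Suppose that $a\ne1$, and let $z^\dagger$ be the fixed point of $z\mapsto az+b$. For each $k$, consider

$$\Omega_u=\{z^\dagger+y:\ |y|>u,\ y_k-y_j>|y|/2\text{ for all }j\ne k\}.$$

Then $a\Omega_u+b=\Omega_{au}$, and $W\to w_k$ uniformly on $\Omega_u$ as $u\to\infty$. By (S12), every $w_k\le1$ if $a>1$, and every $w_k\ge1$ if $a<1$.

Since $\sum_kw_k\bar m_k=1$, in either case $W\equiv1$. Then $\Omega_u$ and $\Omega_{au}$ have the same probability, which contradicts $g>0$. Hence $a=1$, and (S12) is equation (2).

If $b=0$, then $W\equiv1$. The functions $\pi^*_k$ are linearly independent, so every $w_k=1$.

If $b\ne0$, then for a ball $\Omega$ we have $P(Z\in\Omega+nb)\ge(\min_kw_k)^nP(Z\in\Omega)$ for all $n\ge1$. This excludes light tails. ∎

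**Proof of (a).** If $C(s')=\bar C(s)$, then $U(s')=\sum_km_k\bar C_k(s)$, so $s'=v_m(s)$. Thus $ROC=mROC$ implies $e_k=0$ for all $k$. By (S10) and (S11), Lemma 3 applies to $v_m$. By Lemma 4, $v_m(s)=s+b$.

It follows that $C_{k1}(s+b)=\bar C_{k1}(s)$. These are distribution functions, so the corresponding densities agree:

$$p_k(z+b)\,g(z+b)=w_k\pi_k^*(z)\,g(z)\quad\text{almost everywhere.}\tag{S13}$$

Dividing by (2) gives $p(z)=\pi^*(z-b+\log w)$, where the vector $\log w$ is centred to lie in $V$.

**Proof of (b).** If $b=0$ above, then every $w_k=1$ and $p=\pi^*$. So miscalibration requires (2) with $b\ne0$. The last paragraph of the proof of Lemma 4 shows that such a density is not light-tailed.

Conversely, given (2) with $b\ne0$, define $p$ by (S13). Then $C(s+b)=\bar C(s)$, so $ROC=mROC$. An integrable positive density cannot be periodic, so the $w_k$ are not all one. The prevalences $w_k\bar m_k$ therefore differ from the predicted ones.

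For an example, take a strictly positive probability vector $\gamma$ and any $b\in V\setminus\{0\}$, and let

$$g(z)\propto\frac{e^{\gamma\cdot z}}{\sum_je^{z_j-b_j}}.$$

This density decays exponentially on $V$, and each of its derivatives is bounded by a multiple of it. It is thus regular. It satisfies (2) with $w_k=e^{\gamma\cdot b-b_k}$.

**Proof of (c).** Here $V$ is a line and $v_m$ is an increasing diffeomorphism. Draw $Y$ with probabilities $m\ne\bar m$. Given $Y=k$, draw $Z'$ from $\pi_k^*g/\bar m_k$, and set $Z=v_m(Z')$.

Then $C(v_m(s))=\bar C(s)$, so $ROC=mROC$. By (S9), $Z$ has density $g$. The true risks satisfy $p(v_m(z))=\pi^*(z+\log w)$. If they were obtained from the model by changing its intercept and slope, $v_m$ would be affine. Lemma 4 would then give $m=\bar m$, a contradiction. ∎

## Section 6: Proof of Theorem 4 and the Corollary

The residuals defining $D$ are $m_kC_{kj}(s)-\bar m_k\bar C_{kj}(s)$. Summing over $j$ gives $|m_k-\bar m_k|\le KD$. Hence $\Delta\le(K+1)D/\min_k\bar m_k$. We prove the reverse bound.

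**Reduction to the prevalences.** For all $s,s'\in V$,

$$P(d_s(Z)\ne d_{s'}(Z))\le K\,\|U(s)-U(s')\|_1.\tag{S14}$$

To see this, order the categories by increasing $s'_j-s_j$. When $s$ is replaced by $s'$, individuals almost surely move only toward earlier categories. Nobody leaves an initial segment of this order, so the probability of entering one is at most $\|U(s)-U(s')\|_1$. Everyone who moves enters one of the $K-1$ proper initial segments. This proves (S14).

It follows that each entry of $C(s)-C(s')$ is at most $(K/\delta)\|U(s)-U(s')\|_1$ in absolute value.

Given $s$ and $\varepsilon>\Delta$, choose $s'$ such that $C(s')$ is within $\varepsilon$ of $\bar C(s)$. Then $\|U(s')-U(v_m(s))\|_1\le K\varepsilon$. Consequently

$$\sup_{s,k}|e_k(s)|\le c\Delta.\tag{S15}$$

Also $\|U(v_m(s))-U(s)\|_1\le\|m-\bar m\|_1$. Together these give $D\le c(\Delta+|m-\bar m|)$. It remains to prove that $|m-\bar m|\le c\Delta$.

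**Controlling the prevalences.** Suppose not. Then there are true risks with prevalences $m^{(n)}\ne\bar m$ and distances $\Delta^{(n)}=o(|m^{(n)}-\bar m|)$. Pass to a subsequence along which $m^{(n)}$ converges to some $m$, and $(m^{(n)}-\bar m)/|m^{(n)}-\bar m|$ converges to a unit vector $\gamma$.

By (S10) and (S15), for every smooth compactly supported function $\chi$,

$$\int\chi\,\operatorname{curl}\big(L_kv_{m^{(n)}}\big)=O(\Delta^{(n)}).\tag{S16}$$

In the limit, $v_m$ satisfies the hypothesis of Lemma 3. Lemma 4 then gives $m=\bar m$.

The integral in (S16) vanishes for $v_{\bar m}$. Dividing (S16) by $|m^{(n)}-\bar m|$ therefore shows that the derivative of $v_m$ at $\bar m$ in direction $\gamma$ also satisfies the hypothesis of Lemma 3. This derivative is thus of the form $as+b$.

Differentiate (S9) in direction $\gamma$, and pass from distribution functions to densities. The result is

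$$\operatorname{div}\{g(z)(az+b)\}=g(z)\sum_k\gamma_k\pi_k^*(z)/\bar m_k.\tag{S17}$$

Let $\Phi_u$ be the flow of the vector field $az+b$. The sum in (S17) is bounded, so for every ball $\Omega$,

$$P(Z\in\Phi_u\Omega)\ge e^{-c|u|}P(Z\in\Omega).$$

If $(a,b)\ne0$, a small ball away from any zero of the field escapes to infinity at least linearly in $|u|$, in one of the two time directions. This contradicts light tails. So $a=0$ and $b=0$. Then (S17) and the linear independence of the $\pi_k^*$ give $\gamma=0$, a contradiction. ∎

**Proof of the Corollary.** Under calibration, $\Delta_n,\Delta_n^{(1)},\dots,\Delta_n^{(N)}$ are exchangeable given the predictors. This gives validity.

The sets $\{d_s=j\}$ are intersections of $K-1$ half-spaces, so they form a Vapnik–Chervonenkis class. Over such a class, multiplied by a fixed bounded weight, the expected supremum deviation of an empirical mean is $O(n^{-1/2})$, uniformly over distributions (20, Section 2.14).

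The prevalences are bounded below. Hence $\Delta_n=\Delta+O_P(n^{-1/2})$, and each $\Delta_n^{(i)}=O_P(n^{-1/2})$. If $\sqrt n\,D\to\infty$, Theorem 4 gives $\sqrt n\,\Delta\to\infty$. With probability tending to one, the p-value then equals $1/(N+1)\le\alpha$. ∎
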